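# Hiding Relevant Variables from Skewing with a Fixed Weighting Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A *skewed distribution* on $\{0,1\}^n$ is given by an orientation $\sigma\in\{0,1\}^n$ and a weighting factor $p$: each input $x_i$ independently equals $\sigma_i$ with probability $p$. Hellerstein et al. (2008) proved that if $\sigma$ is fixed and $p$ is random, then every non-constant Boolean function almost surely has a variable that is correlated with its output. The skewing heuristic does the opposite: it fixes $p$ and varies $\sigma$. We ask how likely a random orientation is to expose a relevant variable, and answer the question for every rational $p\in(1/2,1)$. For nearly balanced functions of $r$ variables, the worst-case probability is $r^{-1/2}$, up to a factor $O(\log^{3/2}r)$. For arbitrary non-constant functions it is $2^{-\Theta(r)}$. In fact, there is a non-constant Boolean function whose expectation is exactly the same under all but an exponentially small fraction of the orientations.

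## 1. Introduction

A Boolean function is *correlation immune* for a distribution if, under that distribution, no single input gives any information about the output. Parity is the standard example for the uniform distribution. A greedy decision tree learner cannot tell the relevant variables of such a function from the irrelevant ones, since all of them have zero gain.

*Skewing* (Page and Ray, 2003) attacks this difficulty by measuring gain under several other product distributions. Each has an orientation $\sigma$, which gives a preferred value for every variable, and a weighting factor $p$, which says how strongly that value is preferred. The main theoretical support for skewing is Theorem 8.1 of Hellerstein et al. (2008). It says that for every non-constant function and every $\sigma$, a uniformly random real $p$ gives some variable non-zero gain with probability 1.

In the theorem, the randomness is in $p$. In the heuristic, $p$ is a parameter set to a number such as $3/4$, and the rounds differ in $\sigma$. The theorem allows each orientation finitely many bad weighting factors. It does not say whether one weighting factor can be bad for nearly all orientations at once.

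We therefore ask: *for a fixed $p$, what fraction of the orientations must give some variable non-zero gain?*

One might expect the answer to be "most of them." Zero gain at one orientation is an exact arithmetic coincidence, and a counterexample needs exponentially many such coincidences from a single truth table. We show that they can all be arranged. We also identify the obstruction that limits them, which is the boundary between the positive and negative examples.

## 2. Summary of results

Let $\pi_p(f)$ be the fraction of orientations for which some variable of $f$ has non-zero gain. Let $\beta(f)=\min\{\Pr[f=0],\Pr[f=1]\}$ under the uniform distribution. Fix any rational $p\in(1/2,1)$.

We begin with a positive result. If $f$ has $r\ge1$ relevant variables, then
$$\pi_p(f)\ \ge\ \beta(f)/\sqrt r$$
(Theorem 6.1). The gains obtained are at least $2^{-O(r)}$. Thus $O(\sqrt r)$ rounds suffice when $\beta(f)\ge1/3$, where earlier techniques guarantee only $2^{O(r)}$. Some arithmetic hypothesis on $p$ is needed: at $p=1/\sqrt2$, a simple balanced function requires exponentially many rounds.

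Our main results are negative. They hold for all sufficiently large $r$, and the functions in them are also correlation immune for the uniform distribution.

1. There is a non-constant $f$ on $r$ variables with $\pi_p(f)\le2^{-\Omega(r)}$. Moreover, for all but a $2^{-\Omega(r)}$ fraction of orientations, $f$ is independent of every set of $\Omega(r)$ variables (Theorem 9.1). So skewing needs exponentially many random rounds even with the whole truth table, and even with lookahead of small linear depth.
2. There is an $f$ on $r$ variables with $\beta(f)\ge1/2-r^{-2}$ and $\pi_p(f)=O(\log^{3/2}r/\sqrt r)$ (Theorem 9.2).

The worst-case value of $\pi_p(f)$, over functions of at most $r$ relevant variables, is therefore as follows. The first row is due to Hellerstein et al.

| Weighting factor | $\beta(f)\ge 1/3$ | All non-constant $f$ |
|---|---|---|
| transcendental | $1$ | $1$ |
| rational | $\Omega(r^{-1/2})$ and $O(r^{-1/2}\log^{3/2}r)$ | $2^{-\Theta(r)}$ |

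The hard functions depend on $p$, as do the constants in the upper bounds. We have not tried to optimize these constants.

Sections 3 and 4 give background and related work, and Section 5 has the definitions. Section 6 proves the positive result. Section 7 develops the tools for the construction, which is carried out in Section 8. Section 9 derives the two negative results from it.

## 3. Background on Skewing

A round of skewing picks an orientation $\sigma$ and reweights the training set. An example that agrees with $\sigma$ in $j$ of its $n$ positions receives weight $p^j(1-p)^{n-j}$. The gain of each variable is then computed on the weighted data. After several rounds, the learner selects a variable according to the gains it has seen.

Like Hellerstein et al., we study the idealized setting in which the training set is the full truth table. The computed gains are then the exact gains under the skewed distribution. Irrelevant variables always have zero gain, so a round finds a relevant variable exactly when some gain is non-zero. With independent uniform orientations, the expected number of rounds until this happens is $1/\pi_p(f)$.

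The same quantity arises in their Product Distribution Choice (PDC) model, where the learner draws examples from product distributions that it selects. There $1/\pi_p(f)$ measures how many random skewed distributions a gain-based learner must try.

## 4. Related Work

Hellerstein et al. (2008) show that for each orientation, at most $r-1$ weighting factors give all variables zero gain, and that these are algebraic. Arpe and Mossel (2008) prove a version of this root count for higher-order Fourier coefficients, and use it to learn from several biased distributions. Both papers vary $p$.

For fixed $p$, the best earlier guarantee we know is $\pi_p(f)\ge2^{-O(r)}$. It is implicit in the work of Bshouty and Feldman (2002), who average squared correlations over random shifts of a biased distribution (see also Hellerstein et al., 2008, Section 9.3). Our results improve this exponentially for nearly balanced functions, and show that an exponential bound is unavoidable in general. We know of no earlier example in which $\pi_p(f)$ tends to 0 for a rational $p\ne1/2$.

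A random orientation perturbs each parameter of the uniform distribution by $\pm(p-1/2)$. In smoothed analysis, each parameter is instead perturbed by a uniformly random element of an interval. Kalai and Teng (2008) show that decision trees are then efficiently learnable. It follows from their analysis that any given relevant variable has gain at least $(\delta2^{-r})^{O(1)}$ with probability $1-\delta$. Brutzkus et al. (2020) study greedy tree learners under continuous perturbations, and Cornacchia et al. (2025) study low-dimensional functions under random biases. Theorem 9.1 shows that the guarantee on gain fails if the interval is replaced by its two rational endpoints.

The expectation of $f$ as a function of the orientation is the noise operator applied to $f$. Weinberger and Shayevitz (2018) study the sign of this function. Our concern is with how large its level sets can be.

Several of our tools have precedents. Lemma 6 combines the symmetry trick of von Neumann (1951) with the use of linear codes to extract randomness from partly fixed inputs (Chor et al., 1985). Arithmetic restrictions on simulating one coin by boundedly many tosses of another were studied by Feldman et al. (1993), and the divisibility argument in Section 6 is of that kind. The mixing step in Lemma 7 is an explicit instance of a standard idea in number theory, that of meeting real and divisibility conditions simultaneously.

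## 5. Preliminaries

### 5.1 Notation and terminology

For $x,y\in\{0,1\}^n$, we write $w(x)$ for Hamming weight, $\Delta(x,y)$ for Hamming distance, $\bar x$ for the bitwise complement, and $x+y$ for the sum mod 2. The coefficient of $t^j$ in a power series $R$ is $[t^j]R$. An *integer polynomial* is one with integer coefficients.

The skewed distribution $D_{(\sigma,p)}$ gives $x$ probability $p^{n-\Delta(x,\sigma)}(1-p)^{\Delta(x,\sigma)}$. All weighting factors lie in $(1/2,1)$. This loses nothing, since $D_{(\sigma,p)}=D_{(\bar\sigma,1-p)}$. For $F:\{0,1\}^n\to\mathbb R$, define
$$T_pF(\sigma)=E_{x\sim D_{(\sigma,p)}}[F(x)].$$
The operator $T_p$ fixes constants. It is invertible, and its inverse is the $n$th tensor power of
$$\frac1{2p-1}\begin{pmatrix}p&p-1\\p-1&p\end{pmatrix}.\tag{1}$$

We use Hoeffding's inequality in the following form. A sum of $n$ independent bits falls at least $\lambda$ below its mean with probability at most $e^{-2\lambda^2/n}$, and the same bound holds above the mean.

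### 5.2 Gain

Under $D_{(\sigma,p)}$, let
$$\partial_i=\Pr[f=1\mid x_i=1]-\Pr[f=1\mid x_i=0].$$
The Gini gain of $x_i$ is $2p(1-p)\partial_i^2$ (Hellerstein et al., 2008, Lemma 1). Adding irrelevant variables changes neither $\pi_p(f)$ nor $\beta(f)$.

Call $f$ *even* if $f(\bar x)=f(x)$ for all $x$. Pairing $x$ with $\bar x$ shows that an even function is correlation immune for the uniform distribution.

**Lemma 1** *Suppose $T_pf$ is constant on the Hamming ball of radius $k\ge1$ around $\sigma$. Then under $D_{(\sigma,p)}$, the output of $f$ is independent of every set of at most $k$ variables. In particular, all gains are zero.*

**Proof.** Let $S$ be such a set, and let $h(a)=\Pr[f=1\mid x_S=a]$. The function $h$ does not depend on the bits of $\sigma$ in $S$. Hence the values of $T_ph$ are the values of $T_pf$ at the orientations that agree with $\sigma$ outside $S$. Thus $T_ph$ is constant, and by invertibility so is $h$. □

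## 6. What a rational weighting factor detects

### 6.1 A motivating example

Let $p=1/\sqrt2$, and consider the balanced function
$$f=x_1x_2+x_3x_4+\dots+x_{2k-1}x_{2k}+x_{2k+1}+x_{2k+2}\pmod 2.$$
If $\sigma_{2j-1}=\sigma_{2j}=1$, then $x_{2j-1}x_{2j}$ is a fair bit under $D_{(\sigma,p)}$. If this happens for two values of $j\le k$, then $f$ remains a fair bit after any one variable is fixed. Hence $\pi_p(f)\le(1+k/3)(3/4)^k$.

This weighting factor lies between $2/3$ and $3/4$. We now show that no balanced function behaves in this way at either of those values, or at any other rational one.

### 6.2 Gain on the boundary

The *boundary* of $f$ is the set of assignments at which flipping some bit changes $f$.

**Theorem 6.1** *Let $p=a/b\in(1/2,1)$ be in lowest terms, and let $f$ have $r\ge1$ relevant variables. If $\bar\sigma$ is in the boundary of $f$, then some variable has gain at least $b^{-2r}$ under $D_{(\sigma,p)}$. This holds for at least a $\beta(f)/\sqrt r$ fraction of the orientations.*

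**Proof.** We may assume that $f$ has no irrelevant variables. Suppose flipping bit $i$ of $\bar\sigma$ changes $f$. Let $\sigma^i$ be $\sigma$ with bit $i$ deleted, and let $f_{x_i\leftarrow c}$ be $f$ with $x_i$ set to $c$. Then
$$b^{r-1}\partial_i=\sum_{y\in\{0,1\}^{r-1}}\big(f_{x_i\leftarrow1}(y)-f_{x_i\leftarrow0}(y)\big)\,a^{r-1-\Delta(y,\sigma^i)}(b-a)^{\Delta(y,\sigma^i)}.$$
The term in which $y$ is the complement of $\sigma^i$ equals $\pm(b-a)^{r-1}$. Every other term is divisible by $a$. Since $a\ge2$ and $\gcd(a,b-a)=1$, the sum is a non-zero integer. So $|\partial_i|\ge b^{1-r}$, and the gain is at least $b^{-2r}$.

It remains to bound the size of the boundary. Let $\mathrm{sens}(x)$ be the number of bits of $x$ whose flip changes $f$. For Boolean $f$, the inequality of Bobkov (1997) states that
$$\mathcal I(E[f])\le\tfrac12E\big[\sqrt{\mathrm{sens}(x)}\,\big],$$
where $x$ is uniform and $\mathcal I$ is the Gaussian isoperimetric function. This function is concave on $[0,1]$, with $\mathcal I(0)=\mathcal I(1)=0$ and $\mathcal I(1/2)>1/4$. So the left side is at least $\beta(f)/2$. The right side is at most $\sqrt r/2$ times the fraction of assignments in the boundary. □

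The theorem gives an algorithm in the PDC model. Choose $\ell=\lceil\sqrt r\ln(2/\delta)/\beta_0\rceil$ random orientations, where $\beta_0\le\beta(f)$, and estimate all $n$ gains for each to within $b^{-2r}/3$. By Lemma 5 of Hellerstein et al. (2008), $O(b^{4r}\log(n\ell/\delta))$ examples per orientation suffice. With probability at least $1-\delta$, the largest estimate belongs to a relevant variable.

## 7. Functions with prescribed expectations

To prove the negative results, we need functions whose expectations are exactly the same under most orientations. We start with real-valued ones.

### 7.1 Weight enumerators

The *weight enumerator* of $\kappa:\{0,1\}^n\to\mathbb R$ is the polynomial $\sum_x\kappa(x)t^{w(x)}$.

**Lemma 2** *Let $\Pi$ be a polynomial with $\Pi(0)\ne0$, let $J\ge0$ be an integer, and define*
$$\lambda(x)=[t^J]\,\frac{t^{w(x)}}{\Pi(t)(1-t)}.$$
*Then $\lambda(x)=0$ when $w(x)>J$. If $\kappa$ has weight enumerator $\Pi R$, where $R$ is a polynomial of degree at most $J$, then $\sum_x\kappa(x)\lambda(x)=R(1)$.*

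**Proof.** The first claim is immediate. The sum in the second is $[t^J]\,R(t)/(1-t)$, which is the sum of all the coefficients of $R$. □

For a weighting factor $u$, we use the notation
$$\theta=2u-1,\qquad\nu=u(1-u),\qquad z=u/(1-u).$$
Note that $\theta^2+4\nu=1$ and $1<z<1/\nu$. The weight enumerator of $D_{(\sigma,u)}$ has a factor $u+(1-u)t$ for each zero of $\sigma$, and a factor $1-u+ut$ for each one. The product of these two factors is
$$P(t)=\nu(1+zt)(1+t/z)=\nu\big(1+(1/\nu-2)t+t^2\big).\tag{2}$$
We have $P(1)=1$ and $P(-1)=-\theta^2$.

**Lemma 3** *For integers $i\ge1$ and $J\ge0$, there is a function $\zeta_{i,J}:\{0,1\}^{2i+J}\to\mathbb R$ with the following properties.*

1. *$\zeta_{i,J}(x)=0$ when $w(x)>J$.*
2. *Each value of $\zeta_{i,J}$ is an integer polynomial in $\nu$ of degree at most $J$, and has magnitude at most $\binom{2i+J}{J}$.*
3. *$T_u\zeta_{i,J}(\sigma)=\nu^{i+J}$ whenever $\sigma$ has at least $i$ zeros and at least $i$ ones.*

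**Proof.** Apply Lemma 2 with $\Pi=P^i$, and set $\zeta_{i,J}=\nu^{i+J}\lambda$. Property 1 is immediate. For $\sigma$ as in Property 3, the enumerator of $D_{(\sigma,u)}$ is $P^iR$ with $\deg R=J$ and $R(1)=1$, so that property follows too.

For Property 2, write
$$\zeta_{i,J}(x)=\nu^J\sum_{l=0}^{J-w(x)}[t^l](P/\nu)^{-i}.$$
By (2), the $l$th term of the sum is an integer polynomial in $1/\nu$ of degree at most $l$. Its magnitude is at most $z^l\binom{2i+l-1}{l}$. Now use $\nu^Jz^l\le1$ and sum over $l$. □

### 7.2 Making a linear map exactly uniform

The next lemma makes the output of a linear map exactly uniform by occasionally erasing it. Erasures occur only on inputs of low weight, and the erasure rule does not depend on the orientation.

**Lemma 4** *Let $m$ be a sufficiently large multiple of 40, and let $1\le d\le m/40$. There are a $d\times5m$ matrix $H$ of rank $d$ over $\mathbb F_2$ and a set $G\subseteq\{0,1\}^{5m}$ as follows. The set $G$ omits at most a $4(2/e)^{m/40}$ fraction of the assignments, and its members have at least $2m$ zeros and $2m$ ones. Whenever $0<\theta\le1/40$, there is a function $\xi:\{0,1\}^{5m}\to[0,1]$ such that:*

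1. *$\xi(x)=0$ when $w(x)>m$.*
2. *Each value of $\nu^{3m}\xi$ is an integer polynomial in $\nu$ of degree at most $2m$.*
3. *Let $\sigma\in G$ and $x\sim D_{(\sigma,u)}$. Let $X$ equal $Hx$ with probability $1-\xi(x)$, and a fresh uniform element of $\mathbb F_2^d$ otherwise. Then $X$ is uniform.*

**Proof.** Given $H$, put $\sigma$ in $G$ if the following holds for every non-zero $\alpha\in\mathbb F_2^d$: with $y=\alpha H$, each of the four possible values of $(y_i,\sigma_i)$ occurs for at least $m$ indices $i$.

Choose $H$ and $\sigma$ uniformly. For fixed $\alpha\ne0$, each of the four counts is binomial with mean $5m/4$. By Hoeffding's inequality and a union bound,
$$\Pr[\sigma\notin G]\le2^d\cdot4e^{-m/40}\le4(2/e)^{m/40}.$$
Fix an $H$ that meets this bound. For large $m$ the set $G$ is non-empty, which forces $H$ to have rank $d$. The claim about zeros and ones follows from the definition of $G$.

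Apply Lemma 2 with $\Pi(t)=(P(t)P(-t))^m$ and $J=m$. Since $m$ is even, $\Pi(1)=\theta^{2m}$. Set $\xi=\Pi(1)\lambda$, so that
$$\xi(x)=\Big(\frac\theta\nu\Big)^{2m}\ \sum_{l=0}^{m-w(x)}[t^l]\,(1-z^2t^2)^{-m}(1-t^2/z^2)^{-m}.$$
Property 1 is immediate. Property 2 follows as in Lemma 3, using $\theta^2=1-4\nu$. The coefficients in the sum are non-negative, and are at most those of $(1-zt)^{-4m}$. Since $\nu\ge1/5$ and $z\le2$,
$$0\le\xi\le(5\theta)^{2m}\,2^m\binom{5m}m\le(40\theta)^{2m}\le1.$$

For Property 3, let $\alpha\ne0$ and $y=\alpha H$. Define $\kappa(x)=(-1)^{y\cdot x}D_{(\sigma,u)}(x)$. Its enumerator is a product of $5m$ linear factors. Since $\sigma\in G$, each of the four factors $u\pm(1-u)t$ and $1-u\pm ut$ occurs at least $m$ times. So the enumerator is $\Pi R$ with $\deg R=m$. By Lemma 2,
$$E[(-1)^{y\cdot x}\xi(x)]=\Pi(1)R(1)=E[(-1)^{y\cdot x}].$$
Therefore $E[(-1)^{\alpha\cdot X}]=E[(-1)^{y\cdot x}(1-\xi(x))]=0$. This holds for every $\alpha\ne0$, so $X$ is uniform. □

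### 7.3 Realizing fractions with integers

We next express a fraction with a very large denominator as the expectation of an integer-valued function that stays close to it. The allowed error does not grow with the denominator. This is the only step of the construction that requires $p$ to be rational.

**Lemma 5** *Fix $p=a/b\in(1/2,1)$ in lowest terms, and let $B=b^2$. There is a $\gamma_0>0$ such that the following holds for all sufficiently large integers $m$ and all integers $M\ge m$. There are an $n'\le6M$ and a set $G'\subseteq\{0,1\}^{n'}$, omitting at most a $2^{-\gamma_0m}$ fraction, such that for every $c\in B^{-M}\mathbb Z$ some $\phi_c:\{0,1\}^{n'}\to\mathbb Z$ satisfies*
$$|\phi_c-c|\le2^m+1\ \text{ everywhere},\qquad T_p\phi_c=c\ \text{ on }G'.$$

**Proof.** We use Lemma 3 with $u=p$. Here $\nu=A/B$, where $A=a(b-a)$ is coprime to $B$.

*A single step.* Let $k$ be large and $J=\lfloor\epsilon k\rfloor$, for a small constant $\epsilon>0$. Let $G_k$ consist of the $\sigma\in\{0,1\}^{3k}$ such that, for each $1\le i\le k$, the first $2i+J$ bits include at least $i$ zeros and $i$ ones. By Hoeffding's inequality, $G_k$ omits a fraction at most $2ke^{-J^2/(6k)}=2^{-\Omega(k)}$.

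Let $c\in B^{-k}\mathbb Z$. Since $A$ is invertible mod $B$, we can choose digits $c_k,\dots,c_1\in\{0,\dots,B-1\}$, in that order, each removing one factor of $B$ from the denominator. This gives
$$c=c_0+\sum_{i=1}^kc_i\frac{A^{i+J}}{B^i}=c_0+\sum_{i=1}^kc_iB^J\nu^{i+J},\qquad c_0\in\mathbb Z.$$
Define
$$\psi_c(x)=c_0+\sum_{i=1}^kc_iB^J\zeta_{i,J}(x_1,\dots,x_{2i+J}).$$
By Lemma 3, $\psi_c$ is integer-valued, $T_p\psi_c=c$ on $G_k$, and
$$|\psi_c-c|\le2kB^{J+1}\binom{3k}J\le2^k.$$
The last inequality holds for large $k$ if $\epsilon$ is small enough in terms of $B$.

*Iteration.* Taking $k=m$ handles $B^{-m}\mathbb Z$ with $3m$ variables and error $2^m$. Suppose we have functions $\phi_c$ for all $c\in B^{-k}\mathbb Z$, on $3k$ variables and with a common set of good orientations. For $c\in B^{-2k}\mathbb Z$, let
$$c'(x)=B^{-k}\psi_{B^kc}(x),$$
where $x$ consists of $3k$ new variables. Then $c'(x)\in B^{-k}\mathbb Z$ and $|c'(x)-c|\le(2/B)^k$, and $T_pc'=c$ on $G_k$. The function $(x,y)\mapsto\phi_{c'(x)}(y)$ therefore has expectation $c$ on the product of $G_k$ with the previous good set. It uses $6k$ variables. The error has grown by at most $(2/B)^k$, and the omitted fraction by $2^{-\Omega(k)}$.

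Repeat this for $k=m,2m,4m,\dots$ until the exponent is at least $M$. At most $6M$ variables are used. Since $B\ge9$, the added errors sum to less than 1. The omitted fractions sum to $2^{-\Omega(m)}$. □

### 7.4 Extracting a uniform integer

Finally, we need a source of exactly uniform random integers. One is available whenever the input is known to be far from the orientation.

Let $q\ge2^{11}$ be a power of two. A *cell* is a group of $q$ variables indexed by the field $\mathbb F_q$. If $x$ consists of several cells, let $\mathrm{par}(x)$ be the vector of their parities. The standard formula for the parity of independent bits gives
$$x\sim D_{(\sigma,p)}\ \Longrightarrow\ \mathrm{par}(x)\sim D_{(\mathrm{par}(\sigma),u)},\qquad u=\frac{1+(2p-1)^q}2.\tag{3}$$

**Lemma 6** *Let $m$ be even, and let $x$ consist of $5m$ cells. There is a function $Z(x)\in\{1,\dots,q^{m/2}\}$, with $Z(\bar x)=Z(x)$, having the following property. If $x\sim D_{(\sigma,p)}$ and $\Delta(s,\mathrm{par}(\sigma))\ge m$, then $Z(x)$ is uniform conditional on $\mathrm{par}(x)=s$.*

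**Proof.** For a single cell, define $Y(x)=\sum_{v\in\mathbb F_q}x_vv$. Write $x=\sigma+y$, so that the bits of $y$ are independent and identically distributed. Translating the indices by $v_0\in\mathbb F_q$ preserves the distribution and the parity of $y$. If that parity is odd, the translation adds $v_0$ to $Y(y)$. So $Y(x)=Y(\sigma)+Y(y)$ is uniform, conditional on the parities of $x$ and $\sigma$ being different.

Choose an $(m/2)\times5m$ matrix $\Gamma$ over $\mathbb F_q$ in which every $m$ columns have rank $m/2$. Such a matrix exists, because a random one fails with probability at most $2^{5m}q^{m/2}q^{-m}<1$. Let $Z$ be $\Gamma$ applied to the vector of the $5m$ values $Y$, identifying $\mathbb F_q^{m/2}$ with $\{1,\dots,q^{m/2}\}$.

Conditional on $\mathrm{par}(x)=s$, the cells are independent, and at least $m$ of the values $Y$ are uniform. Hence $Z$ is uniform. Finally, the elements of $\mathbb F_q$ sum to zero, so $Y(\bar x)=Y(x)$. □

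## 8. Hiding everything but the boundary

Theorem 6.1 says that skewing detects the boundary of a function. We now construct functions for which it detects little more than a thin layer around the boundary.

Throughout this section, $C\ge1$ is a constant, $m,d,H,G$ are as in Lemma 4, and $K\ge1$. Let $g:(\mathbb F_2^d)^K\to\{0,1\}$ have mean $\mu$, and assume that
$$\beta(g)\ge\eta:=2^{-Cm}.$$
A *block* is a string of $5m$ bits. Let $s=(s_1,\dots,s_K)$ and $s'=(s'_1,\dots,s'_K)$ each consist of $K$ blocks. Put $N=10mK$, and define $f_0:\{0,1\}^N\to\{0,1\}$ by
$$f_0(s,s')=g\big(H(s_1+s'_1),\dots,H(s_K+s'_K)\big).\tag{4}$$
This function is even and has mean $\mu$. Call $\tau\in\{0,1\}^N$ *deep* if $f_0$ is constant on the ball of radius $3m$ around $\tau$. Call a block *light* if its weight is at most $m$.

### 8.1 A real-valued solution

We add one more block $s''$, and modify $f_0$ only on inputs that have a light block. The modification mixes two solutions. The first has values in the right range, but with denominators that Lemma 5 cannot handle. The second has very large values, but different denominators. A suitable mixture stays in range and clears both kinds of denominator.

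**Lemma 7** *Let $u=(1+\theta)/2$ with $0<\theta\le2^{-C}/40$. There are a function $F(s,s',s'')$ and numbers $v_0,v_1\in(0,1)$ such that:*

1. *If no block is light, then $F(s,s',s'')=f_0(s,s')$.*
2. *If some block is light, then $\eta/4\le F\le1-\eta/4$.*
3. *Each value of $F$ is an integer polynomial in $u$ of degree $O(N)$.*
4. *If $\tau$ is deep and all $2K+1$ blocks of $(\tau,\tau'')$ are in $G$, then $T_uF(\tau,\tau'')=v_{f_0(\tau)}$.*

**Proof.** *The first solution.* Consider replacing the $j$th argument of $g$ in (4) by a uniform element of $\mathbb F_2^d$ with probability $\xi(s_j)$, independently for each $j$. Let $F_1(s,s')\in[0,1]$ be the resulting expected value of $g$. Define $F_2$ in the same way, using $\xi(s'_j)$. Let $I(s)$ be 1 if $s$ has no light block and 0 otherwise, and similarly for $s'$ and $s''$. Set
$$U=\mu+\tfrac12I(s'')\big[(F_1-\mu)I(s')+(F_2-\mu)I(s)\big].$$

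If no block is light, then $F_1=F_2=f_0$, so $U=f_0$. If some block is light, then $U$ is one of $\mu$, $(\mu+F_1)/2$ and $(\mu+F_2)/2$. In that case
$$\eta/2\le U\le1-\eta/2.\tag{5}$$

Suppose all blocks of the orientation are in $G$. Fix $s'$ and average over $s$. By Lemma 4, the $K$ arguments of $g$ in the definition of $F_1$ are then independent and uniform, so $F_1-\mu$ averages to zero. The same holds for $F_2-\mu$ when we fix $s$ and average over $s'$. Hence
$$T_uU=\mu\tag{6}$$
at such orientations.

*The second solution.* Define $h:\{0,1\}^N\to\mathbb R$ to be $f_0-T_uf_0$ at deep points and 0 elsewhere. Set
$$V(s,s',s'')=f_0(s,s')+\nu^{-3m}\,(T_u^{-1}h)(s,s')\,\zeta_{2m,m}(s'').$$
By Lemma 3, $V=f_0$ unless $s''$ is light. That lemma also gives $T_u\zeta_{2m,m}=\nu^{3m}$ on $G$. So at an orientation as in Property 4,
$$T_uV(\tau,\tau'')=T_uf_0(\tau)+h(\tau)=f_0(\tau).\tag{7}$$
We have $|h|\le1$, so (1) gives $|T_u^{-1}h|\le\theta^{-N}$. Using $\nu\ge1/5$ and $N\ge10m$,
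$$|V-U|\le1+5^{3m}2^{5m}\theta^{-N}\le4^N\theta^{-N}.\tag{8}$$

*The mixture.* Let
$$\omega=\sum_{i=N}^{2N}\binom{2N}i\theta^{2i}(4\nu)^{2N-i},\qquad F=(1-\omega)U+\omega V.$$
Since $\theta^2+4\nu=1$, the number $1-\omega$ is the same sum taken over $0\le i<N$. Thus $0<\omega<1$. Also, as integer polynomials in $u$,
$$\theta^{2N}\text{ divides }\omega,\qquad(4\nu)^N\text{ divides }1-\omega.\tag{9}$$

Property 1 holds for $F$ because it holds for both $U$ and $V$. Property 4 follows from (6) and (7), with $v_j=(1-\omega)\mu+\omega j$. For Property 2, note that $\omega\le4^N\theta^{2N}$. By (8),
$$|F-U|\le(16\theta)^N\le2^{-CN}\le\eta/4,$$
and we apply (5).

It remains to prove Property 3. Each value of $F_1$ or $F_2$ is a sum of products. Each product has $K$ factors of the form $\xi$ or $1-\xi$, and one partial average of $g$, which lies in $2^{-dK}\mathbb Z$. By Lemma 4, the values of $2^{dK+1}\nu^{3mK}U$ are therefore integer polynomials in $u$. The multiplier $2^{dK+1}\nu^{3mK}$ divides $(4\nu)^N$. By (9), the values of $(1-\omega)U$ are integer polynomials in $u$.

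Now consider $\omega V$. At a deep point $\tau$,
$$h(\tau)=\sum_y\big(f_0(\tau)-f_0(y)\big)\,u^{N-\Delta(y,\tau)}(1-u)^{\Delta(y,\tau)}.$$
The terms with $\Delta(y,\tau)\le3m$ vanish because $\tau$ is deep. Since $f_0$ is even, so do the terms with $\Delta(y,\tau)\ge N-3m$. Every remaining term is divisible by $\nu^{3m}$, so the values of $\nu^{-3m}h$ are integer polynomials in $u$. The same is true of the entries of $\theta^NT_u^{-1}$, by (1), and of the values of $\zeta_{2m,m}$. By (9), it is true of the values of $\omega V$. All of these polynomials have degree $O(N)$. □

### 8.2 Making the solution Boolean

The fractional values of $F$ occur only on inputs with a light block. Such a block is far from every member of $G$, so Lemma 6 supplies the randomness needed to round them.

**Theorem 8.1** *Fix a rational $p\in(1/2,1)$ and $C\ge1$. There are constants $C'\ge1$ and $\gamma>0$ such that the following holds for all sufficiently large multiples $m$ of 40, and all $d,K,g$ as above. There exist*

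- *an even Boolean function $f$ on $r\le C'mK$ variables,*
- *a map $\tau:\{0,1\}^r\to\{0,1\}^N$ whose coordinates are parities of disjoint non-empty sets of variables, and*
- *numbers $v_0,v_1\in(0,1)$,*

*such that all but a $K2^{-\gamma m}$ fraction of $\sigma\in\{0,1\}^r$ satisfy:*

1. *$f(\sigma)=f_0(\tau(\sigma))$.*
2. *If $\tau(\sigma)$ is deep, then $T_pf(\sigma)=v_{f_0(\tau(\sigma))}$.*

**Proof.** Write $p=a/b$ in lowest terms. Choose a power of two $q\ge\max\{2^{11},2^{2C+4}\}$ so large that $\theta=(2p-1)^q\le2^{-C}/40$. It depends only on $p$ and $C$. Let $F,v_0,v_1$ be given by Lemma 7 for $u=(1+\theta)/2$.

The number $u$ is the probability of an event on $q$ bits of bias $p$, so $u\in b^{-q}\mathbb Z$. By Property 3 of Lemma 7, all values of $F$ lie in $B^{-M}\mathbb Z$, where $B=b^2$ and $m\le M=O(qN)$. Take $n'$, $G'$ and the functions $\phi_c$ from Lemma 5. Let $Q=q^{m/2}$, which is even.

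The variables of $f$ are a string $x$ of $N+5m$ cells and a string $y$ of $n'$ further bits. This makes $O(qN)$ variables in all. We read $\mathbf s=\mathrm{par}(x)$ as the blocks $(s,s',s'')$, and let $\tau(x,y)=(s,s')$. Define the integer
$$\Phi(\mathbf s,y)=\phi_c(y)+\phi_c(\bar y),\qquad\text{where }c=QF(\mathbf s)/2.$$
The function $f$ is defined by two cases.

- If $\mathbf s$ has no light block, then $f(x,y)=f_0(s,s')$.
- Otherwise, apply the function $Z$ of Lemma 6 to the cells of the first light block. Set $f(x,y)=1$ if and only if $Z\le\Phi(\mathbf s,y)$.

Complementing all the variables preserves $\mathbf s$, $Z$ and $\Phi$, so $f$ is even. In the second case, $QF(\mathbf s)$ is at distance at least $Q\eta/4\ge2^{2m-2}$ from both $0$ and $Q$. Since $|\Phi-QF(\mathbf s)|\le2^{m+1}+2$, it follows that
$$0\le\Phi(\mathbf s,y)\le Q.\tag{10}$$

Call $\sigma=(\sigma_x,\sigma_y)$ *good* if all blocks of $\mathrm{par}(\sigma_x)$ are in $G$, and both $\sigma_y$ and $\bar\sigma_y$ are in $G'$. For a suitable $\gamma$ and large $m$, the fraction that is not good is at most
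$$(2K+1)\cdot4(2/e)^{m/40}+2\cdot2^{-\gamma_0m}\le K2^{-\gamma m}.$$
Members of $G$ are not light, so good orientations satisfy the first claim.

For the second claim, let $\sigma$ be good, draw $(x,y)$ from $D_{(\sigma,p)}$, and condition on $\mathbf s$. If $\mathbf s$ has no light block, then $f=F(\mathbf s)$. Otherwise its first light block has weight at most $m$, while the corresponding block of $\mathrm{par}(\sigma_x)$ has weight at least $2m$. By Lemma 6, $Z$ is uniform on $\{1,\dots,Q\}$, and it is independent of $y$. By (10) and Lemma 5,
$$\Pr[f=1\mid\mathbf s]=\frac{E_y[\Phi(\mathbf s,y)]}Q=\frac{T_p\phi_c(\sigma_y)+T_p\phi_c(\bar\sigma_y)}Q=F(\mathbf s).$$
Averaging over $\mathbf s$ and using (3) gives $T_pf(\sigma)=T_uF(\mathrm{par}(\sigma_x))$. The claim now follows from Property 4 of Lemma 7. □

## 9. On the limitations of a fixed weighting factor

We apply Theorem 8.1 to two choices of $g$. The map $\tau$ sends the uniform distribution to the uniform distribution, and does not increase Hamming distances. The conclusions of the theorem are preserved if we pad $f$ with irrelevant variables.

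### 9.1 Arbitrary functions

**Theorem 9.1** *For every rational $p\in(1/2,1)$ there is a $c>0$ such that, for all sufficiently large $r$, some non-constant even Boolean function $f$ on $r$ variables has the following properties.*

1. *$T_pf$ takes a single value on all but a $2^{-cr}$ fraction of $\{0,1\}^r$.*
2. *For all but a $2^{-cr}$ fraction of orientations $\sigma$, the output of $f$ under $D_{(\sigma,p)}$ is independent of every set of at most $cr$ variables.*

*In particular, $\pi_p(f)\le2^{-cr}$.*

**Proof.** Fix a constant $K\ge40$ with $(10K)^3\le2^{K/40-1}$. Let $C=K/40$ and $d=m/40$, and let $g$ be the indicator of the all-zero input. Then $\mu=2^{-Cm}$. Take $m$ to be the largest multiple of 40 with $C'mK\le r$, so that $m=\Theta(r)$. Let $f$ be the function from Theorem 8.1, padded to $r$ variables.

A ball of radius $3m$ in $\{0,1\}^N$ has at most $(eN/(3m))^{3m}\le(10K)^{3m}$ points. The fraction of points within distance $3m$ of a positive example of $f_0$ is therefore at most
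$$2^{-Km/40}(10K)^{3m}\le2^{-m}.$$
Every other point is deep and has $f_0=0$. Hence $T_pf=v_0$ outside an exceptional set of density at most $K2^{-\gamma m}+2^{-m}\le2^{-c'r}$, for some constant $c'>0$. Since $0<v_0<1$, the function $f$ is not constant.

Choose $0<c\le c'/2$ so small that a ball of radius $cr$ in $\{0,1\}^r$ has at most $2^{c'r/2}$ points. At most a $2^{-c'r/2}$ fraction of orientations lie within distance $cr$ of the exceptional set. Lemma 1 applies to all the others. □

Every non-constant function of at most $r$ relevant variables has $\beta(f)\ge2^{-r}$. Together with Theorem 6.1, this shows that the worst-case value of $\pi_p(f)$ is $2^{-\Theta(r)}$. Theorem 6.1 also shows that any function with exponentially small $\pi_p(f)$ must be exponentially unbalanced. When $r=\Theta(\log n)$, this means only that the rarer label has inverse polynomial probability in $n$.

### 9.2 Nearly balanced functions

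**Theorem 9.2** *For every rational $p\in(1/2,1)$ and all sufficiently large $r$, there is an even Boolean function $f$ on $r$ variables with*
$$\beta(f)\ge\frac12-\frac1{r^2}\qquad\text{and}\qquad\pi_p(f)=O\!\left(\frac{\log^{3/2}r}{\sqrt r}\right).$$

**Proof.** Use Theorem 8.1 with $C=1$ and $d=1$. Let $m$ be the least multiple of 40 that is at least $(3/\gamma)\log_2r$. Let $K$ be the largest odd integer with $C'mK\le r$, and let $g$ be the majority function on $K$ bits. Then $m=\Theta(\log r)$ and $K=\Theta(r/\log r)$. Pad $f$ to $r$ variables.

The orientations excluded by Theorem 8.1 have density at most $Kr^{-3}\le r^{-2}$. Since $f_0$ is balanced, the first claim of that theorem gives the bound on $\beta(f)$.

Let $W(\sigma)$ be the number of ones among the $K$ arguments of $g$ in (4), evaluated at $\tau(\sigma)$. For uniform $\sigma$, this is binomial with parameters $K$ and $1/2$. Flipping one input of $f_0$ changes at most one argument of $g$.

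Suppose that $|W(\sigma)-K/2|>3m+1$, and that neither $\sigma$ nor any of its $r$ neighbors is excluded. Then $\tau$ maps all $r+1$ of these orientations to deep points with the same value of $f_0$. So $T_pf$ is constant on them, and by Lemma 1 all gains at $\sigma$ are zero. Each value of $W$ has probability $O(1/\sqrt K)$, and therefore
$$\pi_p(f)\le\frac{r+1}{r^2}+O\!\left(\frac m{\sqrt K}\right)=O\!\left(\frac{\log^{3/2}r}{\sqrt r}\right).\qquad\Box$$

## 10. Conclusions and Open Questions

Randomizing the orientation of a skew is much weaker than randomizing its weighting factor. With a random real weighting factor, one round succeeds in the idealized setting. With any fixed rational one, the worst case requires about $\sqrt r$ rounds for nearly balanced functions, and exponentially many in general.

We have not closed the gap of $\log^{3/2}r$ between Theorems 6.1 and 9.2, or determined the best exponent in Theorem 9.1. Our construction uses very many variables, and it would be useful to know whether small functions show similar behavior at $p=2/3$ or $p=3/4$.

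Each of our functions is tailored to one weighting factor. We leave open whether a single function can defeat any given finite set of rational weighting factors. We also leave open the irrational algebraic case. The example $p=1/\sqrt2$ shows that such a weighting factor can be exponentially worse than every rational one on balanced functions. Is there an algebraic $p$ for which $\pi_p(f)$ is bounded away from zero over all non-constant $f$?
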